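\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{lemmarestated}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Loc}{\mathcal{S}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\FOtwo}{\ensuremath{\mathrm{FO}^2}}
\newcommand{\limp}{\supset}
\newcommand{\cond}[2]{\langle #1 \mid #2 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Link}{\mathit{Link}}
\newcommand{\Alarm}{\mathit{Alarm}}
\newcommand{\Smoke}{\mathit{Smoke}}
\newcommand{\Quiet}{\mathit{Quiet}}

\title{On First-Order Progression over Finite Domains:\\
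A Decidable Dichotomy for Universal Theories\\ under Added Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known ways of keeping progression within first-order logic mostly rely on syntactic restrictions on actions or knowledge bases. We give a semantic condition for domains that are finite but of unknown size. If the possible predecessors of a state have uniformly bounded VC dimension, over finite and infinite states alike, then a first-order progression over finite domains exists and can be computed. This remains true when any first-order sentence is added to the knowledge base, and the size of the progression is linear in that sentence. For universal theories with constants, the condition yields a dichotomy. Either finite states have polynomially many predecessors and every such extension has a first-order progression over finite domains, or some have exponentially many, and one universal extension, using new rigid predicates, has a progression that is NP-complete to evaluate and not first-order even over finite domains. Deciding whether the first case holds is coNEXPTIME-complete. Underlying these results is a version of the Chang--Makkai definability theorem for the finite models of universal theories.
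\end{abstract}

\section{Introduction}

An agent that acts with incomplete information has to keep its knowledge base (KB) up to date, often without knowing how many objects there are. In the Situation Calculus \citep{Reiter}, this update is called \emph{progression}. It states that the current state has a predecessor satisfying the old KB, which is a second-order (SO) assertion and in general has no first-order (FO) equivalent \citep{LinReiter}.

FO progressions are known for local-effect, normal, and acyclic actions \citep{LiuLakemeyer,LiuClassen24}. \citet{ClassenLiu} recently bounded their size and showed that they preserve membership in two decidable fragments, two-variable logic (\FOtwo) and universal theories with constants (UTC). They ask whether more expressive classes behave similarly. Two difficulties stand in the way. Of the three classes, only the local-effect one tolerates arbitrary KBs, so for the others a single new observation may invalidate the method. Moreover, even for UTC it is undecidable whether a finite progression exists \citep{Arenas}.

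We show that both difficulties can be addressed by assuming that the domain is finite. We assume no bound on its size and no names for its objects, so grounding is not available. The relevant parameter turns out to be the \emph{dimension} of the theory: the largest number of facts about the old state that can vary independently while the new state stays fixed. Our results are as follows.

\begin{enumerate}
\item Every theory of finite dimension has a computable FO progression over finite domains. So does its extension by any FO sentence $\psi$ about the initial situation, and for a fixed base theory the size is $O(|\psi|)$ (Thm.~\ref{thm:prog}). For UTC or \FOtwo{} theories, the result answers queries from the same fragment correctly even if infinite domains are allowed (Cor.~\ref{cor:queries}).
\item For UTC the condition is exact. All extensions of a UTC theory, with new rigid predicates permitted, have FO progressions over finite domains iff its dimension is finite, iff finite states have polynomially many predecessors (Thm.~\ref{thm:dichotomy}).
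\item Whether a UTC theory has this property is decidable. The problem is coNEXPTIME-complete, like entailment in UTC (Thm.~\ref{thm:decide}).
\end{enumerate}

Finiteness of the domain is essential, since a UTC theory of dimension one may have no finite FO progression in the usual sense (Example~\ref{ex:alarm}). For the same reason, the classical definability theorems do not suffice. The main technical step is to show that, in finite dimension, every predecessor of a finite state can be defined within that state from a bounded number of objects.

Sec.~\ref{sec:prelim} fixes notation, and Sec.~\ref{sec:describe} contains the combinatorial argument. We apply it to arbitrary theories in Sec.~\ref{sec:size} and to UTC in Sec.~\ref{sec:utc}. Sec.~\ref{sec:related} covers related work and the limits of the results.

\section{Preliminaries}
\label{sec:prelim}

We use FO logic with equality over finite vocabularies. Free variables in axioms are read universally. We write $\phi^1$ for $\phi$, $\phi^0$ for $\neg\phi$, and $[n]$ for $\{1,\dots,n\}$. The size $|\phi|$ counts atoms, connectives, and quantifiers.

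\subsection{Situation Calculus}

We follow the setting of \citet{ClassenLiu}. Fix a basic action theory (BAT) $\D$ with at least one fluent, all fluents being relational, and an executable ground action $\alpha$. Let $S_\alpha=\mathit{do}(\alpha,S_0)$. Two parts of $\D$ matter here. The initial KB $\D_{S_0}$ is a finite set of FO sentences uniform in $S_0$, i.e., speaking about no other situation. The instantiated successor state axioms $\D_{ss}[\alpha,S_0]$ have the form
\[ F(\vec x,S_\alpha)\equiv\Phi_F(\vec x,\alpha,S_0), \]
one for each fluent $F$. We assume that action terms have been eliminated by means of the unique names axioms, so that both parts mention only objects apart from $S_0$ and $S_\alpha$.

Replace each $F(\vec t,S_0)$ by $P_F(\vec t)$, where $P_F$ is a new \emph{lifting predicate}, and treat $F(\cdot,S_\alpha)$ as an ordinary predicate. The conjunction of $\D_{S_0}$ and $\D_{ss}[\alpha,S_0]$ then becomes a one-sorted sentence $T$ over $\sigma\cup\vec P$. Here $\vec P$ lists the lifting predicates, and $\sigma$ consists of the rigid symbols and the fluents at $S_\alpha$. We call $\D$ a \emph{UTC-BAT} wrt $\alpha$ if $T$ is given as a conjunction of sentences $\forall\vec x\,\phi$, with $\phi$ quantifier-free and without function symbols other than constants.

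\subsection{Progression}

A \emph{state} is a $\sigma$-structure $\A$. A \emph{predecessor} of $\A$ is an interpretation of $\vec P$ that expands $\A$ to a model of $T$. A \emph{progression} is a theory equivalent to the SO sentence $\exists\vec P.\,T$ \citep{LinReiter,VassosLevesque}. It thus holds in exactly the states that have a predecessor.

\begin{definition}
An \emph{FO progression over finite domains} is an FO sentence over $\sigma$ with the same finite models as $\exists\vec P.\,T$.
\end{definition}

An \emph{extension} $\D+\psi$ is obtained by adding to $\D_{S_0}$ an FO sentence $\psi$ about objects that is uniform in $S_0$. The sentence may use new rigid symbols, which then become part of the states of the extension. We also write $\psi$ for its lifted version, so that the progression of $\D+\psi$ is $\exists\vec P.\,T\land\psi$. One may think of $\D_{S_0}$ as the general laws of a domain, and of $\psi$ as whatever else the agent knows.

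\subsection{Dimension}

A family of $\{0,1\}$-valued functions \emph{shatters} a set $W$ if every function $W\to\{0,1\}$ is the restriction of one of its members. For families of sets we use characteristic functions. By the Sauer--Shelah lemma \citep{Sauer,Shelah}, a family on $n$ points that shatters no set of size $d+1$ has at most $(n+1)^d$ members.

An \emph{atom} of a state $\A$ is an expression $P(\vec a)$, where $P$ is a lifting predicate and $\vec a$ a tuple of elements of $\A$. A predecessor is then a truth assignment to the atoms. The following is the Vapnik--Chervonenkis (VC) dimension of these assignments, maximized over states.

\begin{definition}
$\D$ has \emph{dimension at most $d$} wrt $\alpha$ if there is no state, finite or infinite, whose predecessors shatter a set of $d+1$ atoms. It has \emph{finite dimension} if this holds for some $d\geq 0$.
\end{definition}

A local-effect action that can change only $c$ specified ground atoms gives dimension at most $c$, whatever the KB. A KB stating that at most $b$ fluent atoms are true gives dimension at most $b$, whatever the action. The next example is of neither kind.

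\begin{example}
\label{ex:alarm}
Any two stations of a network are linked in at least one direction. Alarms have spread along the links. Stations that recorded smoke are in alarm, and stations recorded as quiet are not:
\begin{align*}
& x\neq y\limp \Link(x,y)\lor\Link(y,x), && \Smoke(x)\limp\Alarm(x,S_0),\\
& \Alarm(x,S_0)\land\Link(x,y)\limp\Alarm(y,S_0), && \Quiet(x)\limp\neg\Alarm(x,S_0).
\end{align*}
The action switches off all alarms. This is a UTC-BAT, and its dimension is at most one, because a link between two stations excludes one of their four assignments. The progression says that the first axiom holds, all alarms are off, and no path leads from $\Smoke$ to $\Quiet$.

No FO sentence $\phi$ expresses this over all domains. Consider the state on $\{0,\dots,n\}$ with all alarms off, $\Link(i,j)$ iff $j\leq i+1$, $\Smoke=\{0\}$, and $\Quiet=\{n\}$. It would satisfy $\neg\phi$, and its shortest offending path has length $n$. By compactness, some state would satisfy $\neg\phi$ and the first axiom, with all alarms off and no offending path, which is a contradiction.

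Over finite domains, however, every nonempty set of stations has a member that reaches all other members in at most two steps \citep{Landau}. Hence the set of alarms is either empty or the set of stations within two steps of some $z$. The SO quantifier can therefore be replaced by a quantifier over $z$. This is the idea behind the FO definition of reachability in finite tournaments \citep{NickelsenTantau}.
\end{example}

For an example of higher dimension, suppose a fluent holds on one side of an unknown line in the plane. Any four points can be split into two parts whose convex hulls meet, and the fluent cannot be true throughout one part and false throughout the other. With rigid predicates recording such splits, these two facts are universal axioms. They force dimension at most three for every action, including in models that have no geometric realization.

\section{Describing Predecessors}
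\label{sec:describe}

We want to identify a predecessor by a bounded amount of data. In decoding the data, we cannot ask whether a partial assignment extends to a predecessor, as that is the very SO question we wish to eliminate. We can only ask whether it extends to boundedly many further atoms. This section shows that such local tests are enough.

\subsection{Local Classes}

\begin{definition}
A \emph{local class} on a finite nonempty set $X$ assigns to each $W\subseteq X$ a set $\Loc(W)\subseteq\{0,1\}^W$, such that $h\in\Loc(W)$ and $W'\subseteq W$ imply $h|_{W'}\in\Loc(W')$. It has \emph{dimension at most $d$} if $\Loc(W)\neq\{0,1\}^W$ whenever $|W|=d+1$.
\end{definition}

In that case no $\Loc(W)$ shatters $d+1$ points, so $|\Loc(W)|\leq(|W|+1)^d$. Note that members of $\Loc(W)$ need not extend to members of $\Loc(X)$.

A \emph{condition} is a set $p\subseteq X\times\{0,1\}$, and $\mathrm{dom}(p)$ is the set of points it mentions. An assignment $h$ \emph{satisfies} $p$ if $h(x)=b$ for all $(x,b)\in p$. A set $Y\subseteq X$ \emph{refutes} $p$ if no member of $\Loc(\mathrm{dom}(p)\cup Y)$ satisfies $p$. The same is then true of $\Loc(W)$ for every $W\supseteq\mathrm{dom}(p)\cup Y$. We call $p$ \emph{$k$-consistent} if no set of at most $k$ points refutes it. This property is preserved when $p$ or $k$ is made smaller.

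\begin{definition}
\label{def:description}
A \emph{description} of $f\in\Loc(X)$ consists of conditions $p_1,\dots,p_m$, not necessarily distinct, and natural numbers $K$ and $\tau\leq m$, such that for all $x\in X$ and $b\in\{0,1\}$,
\[ f(x)=b \quad\text{iff}\quad p_i\cup\{(x,b)\}\text{ is $K$-consistent for at least $\tau$ indices } i. \]
Its \emph{size} is the maximum of $m$, $K$, and $|p_1|,\dots,|p_m|$.
\end{definition}

\begin{theorem}
\label{thm:describe}
There is a computable function $C$ such that, in every local class of dimension at most $d$, every $f\in\Loc(X)$ has a description of size at most $C(d)$.
\end{theorem}

For the proof, fix $d$, the local class, and $f$. None of the bounds below depends on $X$, $\Loc$, or $f$.

\subsection{Robust Deviations}

Conditions that agree with $f$ are not sufficient. If $\Loc(W)$ consists of the assignments with at most one value $1$, and $f$ is constantly $0$, then fixing some values of $f$ determines no other value. A single deviation from $f$, on the other hand, determines all of them. The plan is therefore to deviate from $f$ in as many independent ways as possible.

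For a tuple $\vec x$ of points and a set $Z\subseteq X$, define
\[ \cond{\vec x}{Z}=\{(x,1-f(x)) : x\text{ occurs in }\vec x\}\cup\{(z,f(z)) : z\in Z\}. \]
This condition deviates from $f$ on $\vec x$ and agrees with it on $Z$. If the two overlap, it is unsatisfiable.

\begin{definition}
A tuple $(\lambda_1,\dots,\lambda_j)$ of probability distributions on $X$ is \emph{$(\varepsilon,k)$-robust} if for every $Z\subseteq X$ with $|Z|\leq k$,
\[ \Pr_{\vec x\sim\lambda_1\times\dots\times\lambda_j}\bigl[\cond{\vec x}{Z}\text{ is $k$-consistent}\bigr]\geq\varepsilon. \]
\end{definition}

Robustness does not depend on the order of the distributions, and it is preserved when $\varepsilon$ or $k$ decreases. Since $f\in\Loc(X)$, the empty tuple is $(1,k)$-robust for all $k$. At the other end, the dimension limits the length of robust tuples.

\begin{lemma}
\label{lem:rank}
From $d$ and a rational $\varepsilon>0$ one can compute $k\geq1$ such that no tuple of length $d+1$ is $(\varepsilon,k)$-robust.
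\end{lemma}

\begin{proof}
Choose $t$ with $\varepsilon t^{d+1}>((d+1)t+1)^d$, and let $k=(d+1)t$. Suppose $(\lambda_1,\dots,\lambda_{d+1})$ is $(\varepsilon,k)$-robust. Draw points $x_{r,i}\sim\lambda_r$ independently for $r\in[d+1]$ and $i\in[t]$, and let $W$ be the set of points drawn. For $\eta\in[t]^{d+1}$, put
\[ \vec x_\eta=(x_{1,\eta(1)},\dots,x_{d+1,\eta(d+1)}),\qquad Z_\eta=\{x_{r,i} : i\neq\eta(r)\}. \]
These two are independent, and $|Z_\eta|\leq k$. So with probability at least $\varepsilon$, some $h_\eta\in\Loc(W)$ satisfies $\cond{\vec x_\eta}{Z_\eta}$. Hence for some outcome, $h_\eta$ exists for at least $\varepsilon t^{d+1}$ choices of $\eta$. If $\eta(r)\neq\eta'(r)$, then $h_\eta$ deviates from $f$ at $x_{r,\eta(r)}$ and $h_{\eta'}$ does not. The $h_\eta$ are thus distinct, contradicting $|\Loc(W)|\leq(k+1)^d$.
\end{proof}

A description can mention only boundedly many points, so we also need to replace distributions by samples. The \emph{empirical distribution} of $(s_1,\dots,s_t)$ is the distribution of $s_i$ for uniformly random $i\in[t]$. The following is proved in the appendix.

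\begin{lemma}
\label{lem:sample}
From $d$, a rational $\gamma\in(0,1)$, and $k\geq1$ one can compute $t$ and $k'$ with the following property. In any $(\varepsilon,k')$-robust tuple, any one distribution can be replaced by the empirical distribution of some $t$-tuple of points, so that the result is $(\varepsilon-\gamma,k)$-robust.
\end{lemma}

\subsection{From Most Points to All Points}

If a robust tuple cannot be prolonged, then for any distribution on $X$, a few values of $f$ rule out a further deviation at \emph{most} points. We need a single set of values that does so at \emph{every} point. As in Example~\ref{ex:alarm}, this takes two steps, and it is here that the finiteness of $X$ is essential.

\begin{lemma}
\label{lem:twostep}
Let $\delta>0$, $k_0,k_1\geq1$, and $K=k_1(k_0+2)$. Let $\lambda_1,\dots,\lambda_j$ be such that, for every distribution $\lambda$, the tuple $(\lambda_1,\dots,\lambda_j,\lambda)$ is neither $(\delta,k_1)$-robust nor $(\delta/k_1,k_0)$-robust. Then there is a set $Z_0$ of at most $k_0$ points such that for every $x\in X$,
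\[ \Pr_{\vec y\sim\lambda_1\times\dots\times\lambda_j}\bigl[\cond{\vec y,x}{Z_0}\text{ is $K$-consistent}\bigr]<2\delta. \]
\end{lemma}

\begin{proof}
Consider the finite zero-sum game in which the maximizer picks $x\in X$, the minimizer picks $Z\in X^{k_1}$, and the payoff is $\Pr_{\vec y}[\cond{\vec y,x}{Z}\text{ is $k_1$-consistent}]$. We identify $Z$ with its set of entries. Enlarging this set cannot increase the payoff. So by the first hypothesis, every mixed strategy of the maximizer has a reply with expected payoff below $\delta$. By the minimax theorem, there is a distribution $\nu$ on $X^{k_1}$ such that, for $Z\sim\nu$ independent of $\vec y$,
\begin{equation}
\label{eq:first}
\Pr_{\vec y,Z}\bigl[\cond{\vec y,x}{Z}\text{ is $k_1$-consistent}\bigr]<\delta\qquad\text{for every }x\in X.
\end{equation}
Let $\lambda$ be the distribution of the entry of $Z\sim\nu$ at a uniformly random position. By the second hypothesis, there is a set $Z_0$ of at most $k_0$ points such that $\cond{\vec y,z}{Z_0}$ is $k_0$-consistent with probability below $\delta/k_1$ for $z\sim\lambda$. Summing over the $k_1$ positions gives
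\begin{equation}
\label{eq:second}
\Pr_{\vec y,Z}\bigl[\cond{\vec y,z}{Z_0}\text{ is $k_0$-consistent for some }z\in Z\bigr]<\delta.
\end{equation}

Fix $x$. With probability above $1-2\delta$, neither of the events in \eqref{eq:first} and \eqref{eq:second} occurs. Then some $Y$ with $|Y|\leq k_1$ refutes $\cond{\vec y,x}{Z}$, and for each $z\in Z$ some $Y_z$ with $|Y_z|\leq k_0$ refutes $\cond{\vec y,z}{Z_0}$. The set $Y^*=Y\cup Z\cup\bigcup_{z\in Z}Y_z$ has at most $K$ points, and we claim that it refutes $p=\cond{\vec y,x}{Z_0}$.

Indeed, suppose $h\in\Loc(\mathrm{dom}(p)\cup Y^*)$ satisfies $p$. For $z\in Z$ we have $h(z)=f(z)$, since otherwise $h$ would satisfy $\cond{\vec y,z}{Z_0}$. But then $h$ satisfies $\cond{\vec y,x}{Z}$, which $Y$ refutes. This proves the claim. As $p$ does not involve $Z$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:describe}]
For $j=d+1,d,\dots,0$ and rational $\varepsilon\in(0,1]$, we compute an integer $C_j(\varepsilon)\geq1$ such that:
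\begin{quote}
$(*)$ If some tuple of length $j$ is $(\varepsilon,C_j(\varepsilon))$-robust, then $f$ has a description of size at most $C_j(\varepsilon)$.
\end{quote}
Since the empty tuple is robust, we can then take $C(d)=C_0(1)$. For $j=d+1$, the number from Lemma~\ref{lem:rank} makes $(*)$ vacuously true. For $j\leq d$, let
\[ \delta=\varepsilon/4,\qquad k_1=C_{j+1}(\delta),\qquad k_0=C_{j+1}(\delta/k_1),\qquad K=k_1(k_0+2). \]
Put $L_0=K$. For $r=1,\dots,j$, let $t_r$ and $L_r$ be the numbers $t$ and $k'$ given by Lemma~\ref{lem:sample} for $\gamma=\varepsilon/(2j)$ and $k=L_{r-1}$. Let $m=t_1\cdots t_j$, with $m=1$ if $j=0$, and define
\[ C_j(\varepsilon)=\max\{L_j,\;K,\;m,\;j+k_0\}. \]

Suppose some tuple of length $j$ is $(\varepsilon,C_j(\varepsilon))$-robust. If a tuple of length $j+1$ is $(\delta,k_1)$-robust or $(\delta/k_1,k_0)$-robust, then by induction $f$ has a description of size at most $\max\{k_0,k_1\}\leq K$, and we are done. So assume there is no such tuple.

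Apply Lemma~\ref{lem:sample} to the given tuple at positions $j,j-1,\dots,1$ in turn. We obtain an $(\varepsilon/2,K)$-robust tuple $(\lambda_1,\dots,\lambda_j)$ in which $\lambda_r$ is the empirical distribution of a $t_r$-tuple. Its product distribution is thus uniform over a list $\vec y_1,\dots,\vec y_m$. Take $Z_0$ from Lemma~\ref{lem:twostep} for this new tuple, and let $p_i=\cond{\vec y_i}{Z_0}$. For every $x\in X$,
\[ p_i\cup\{(x,f(x))\}=\cond{\vec y_i}{Z_0\cup\{x\}},\qquad p_i\cup\{(x,1-f(x))\}=\cond{\vec y_i,x}{Z_0}. \]
By robustness and $k_0+1\leq K$, the left condition is $K$-consistent for at least $m\varepsilon/2$ indices $i$. By Lemma~\ref{lem:twostep}, the right one is $K$-consistent for fewer than $2\delta m=m\varepsilon/2$ indices. So $p_1,\dots,p_m$, $K$, and $\tau=\lceil m\varepsilon/2\rceil$ describe $f$. Since $|p_i|\leq j+k_0$, the size is at most $C_j(\varepsilon)$.
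\end{proof}

\section{Existence and Size of Progression}
\label{sec:size}

We now translate descriptions into formulas. In this section, $\D$ need not belong to any fragment of FO logic. A \emph{definition scheme} $\theta$ consists of a $\sigma$-formula $\theta_P(\vec x,\vec z)$ for each lifting predicate $P$, with a common tuple $\vec z$ of parameter variables. In a state $\A$, each value $\vec c$ for $\vec z$ \emph{defines} an interpretation of $\vec P$, in which $P(\vec a)$ is true iff $\A\models\theta_P(\vec a,\vec c)$.

\begin{theorem}
\label{thm:define}
If $\D$ has finite dimension wrt $\alpha$, then there is a finite set $\Theta$ of definition schemes such that every predecessor of every finite state is defined by some $\theta\in\Theta$ and some parameters. There is an algorithm that, given $T$, halts iff the dimension is finite, and then outputs $\Theta$.
\end{theorem}

\begin{proof}
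Let the dimension be at most $d$. We first construct a local class. Consider a sequence $\pi=(P_0(\vec x_0),\dots,P_d(\vec x_d))$ of lifting predicates, possibly repeated, applied to distinct variables $\vec x=\vec x_0\cdots\vec x_d$. For $g\in\{0,1\}^{d+1}$, let $T_g(\vec x)$ be the formula $T\land\bigwedge_iP_i(\vec x_i)^{g_i}$, with $\vec P$ renamed to a copy that is private to $g$. A model of $\bigwedge_gT_g$ would be a state with $d+1$ shattered atoms, so this conjunction is unsatisfiable.

Each conjunct therefore entails the negation of the rest, and shares only $\sigma$ and $\vec x$ with the rest. By the interpolation theorem \citep{Craig}, it can be replaced by a $\sigma$-formula that it entails, keeping the conjunction unsatisfiable. Doing so for one conjunct after another yields $\sigma$-formulas $\chi_{\pi,g}(\vec x)$ with
\begin{equation}
\label{eq:chi}
T\land\bigwedge_iP_i(\vec x_i)^{g_i}\models\chi_{\pi,g}(\vec x)\qquad\text{and}\qquad\models\neg\bigwedge_g\chi_{\pi,g}(\vec x).
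\end{equation}

Let $\A$ be a finite state and $X$ its set of atoms. Put $h\colon W\to\{0,1\}$ into $\Loc(W)$ iff for every sequence $P_0(\vec a_0),\dots,P_d(\vec a_d)$ of atoms in $W$ we have $\A\models\chi_{\pi,g}(\vec a_0,\dots,\vec a_d)$, where $\pi$ lists the predicates and $g$ the values under $h$. This is a local class. By the first part of \eqref{eq:chi}, all predecessors of $\A$ belong to $\Loc(X)$. By the second part, its dimension is at most $d$. By Thm.~\ref{thm:describe}, every predecessor thus has a description of size at most $C(d)$.

The \emph{shape} of a description is obtained by replacing the arguments of its atoms by distinct variables $\vec z$. Up to renaming, there are finitely many shapes of size at most $C(d)$. For a condition with fixed predicates and truth values, $K$-consistency is expressed by a $\sigma$-formula in the arguments, as follows. Take the conjunction over all sequences of at most $K$ further lifting predicates, and quantify their arguments universally. Then take the disjunction over all ways of giving truth values to these further atoms. Each disjunct states that equal atoms have received equal values and that the relevant formulas $\chi_{\pi,g}$ hold.

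For each shape, the test in Def.~\ref{def:description} for the atom $P(\vec x)$ and the value $b=1$ is a Boolean combination of such formulas. We take it as $\theta_P(\vec x,\vec z)$, and let $\Theta$ contain one scheme per shape. These formulas do not depend on $\A$.

Finally, the dimension is at most $d$ iff the finitely many formulas $\bigwedge_gT_g$, one for each $\pi$, are unsatisfiable. Enumerating proofs therefore finds a suitable $d$ iff there is one. It then also finds formulas satisfying \eqref{eq:chi}, and the rest of the construction is effective.
\end{proof}

\begin{theorem}
\label{thm:prog}
Let $\D$ have finite dimension wrt $\alpha$. Then every extension $\D+\psi$ has an FO progression $\Pi_\psi$ over finite domains of size $O(|\psi|)$, where the constant depends only on $\D$ and $\alpha$. The sentence $\Pi_\psi$ is computable from $T$ and $\psi$, and it entails $\exists\vec P.\,T\land\psi$ over all domains.
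\end{theorem}

\begin{proof}
With $\Theta$ from Thm.~\ref{thm:define}, let
\[ \Pi_\psi=\bigvee_{\theta\in\Theta}\exists\vec z.\,(T\land\psi)(\vec P/\theta), \]
where each $P(\vec t)$ is replaced by $\theta_P(\vec t,\vec z)$, renaming variables to avoid capture. In any model of $\Pi_\psi$, the relations defined by $\theta$ and $\vec z$ witness $\exists\vec P.\,T\land\psi$. Conversely, suppose a finite structure has an expansion satisfying $T\land\psi$. The added relations form a predecessor of its $\sigma$-reduct, so they are defined by some $\theta\in\Theta$, and $\Pi_\psi$ holds. Since $\Theta$ does not depend on $\psi$, there are constantly many disjuncts, and each atom grows by at most a constant.
\end{proof}

Taking $\psi$ to be a tautology gives a progression of $\D$ itself over finite domains. The sentence $\Pi_\psi$ may lie outside UTC and \FOtwo. Nevertheless, it supports query evaluation in these fragments, and for this purpose the assumption of a finite domain can be dropped.

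\begin{corollary}
\label{cor:queries}
Let $\D$ have finite dimension wrt $\alpha$, and let $\phi$ be a sentence without lifting predicates. Suppose $T$, $\psi$, and $\phi$ are all in UTC, or all in \FOtwo{} with constants. Then, over all domains, $\Pi_\psi\models\phi$ iff $(\exists\vec P.\,T\land\psi)\models\phi$, and this is decidable.
\end{corollary}

\begin{proof}
The direction from right to left holds by Thm.~\ref{thm:prog}. If the right side fails, then $T\land\psi\land\neg\phi$ is satisfiable. This sentence is equivalent to one with prefix $\exists^*\forall^*$, or is in \FOtwo. Both classes are decidable and have the finite model property \citep{Ramsey,GKV}. The reduct of a finite model satisfies $\Pi_\psi\land\neg\phi$.
\end{proof}

\section{The Dichotomy for Universal Theories}
\label{sec:utc}

Let $\D$ now be a UTC-BAT wrt $\alpha$, so that $T$ is preserved under substructures. We show that infinite dimension always has a small witness, from which hard instances can be built.

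Fix the least $k\geq3$ that exceeds all arities and is at least the number of variables in each conjunct of $T$. A sequence of tuples in a structure is \emph{indiscernible} for a vocabulary if, for each $\ell\leq k$, all its subsequences of length $\ell$ satisfy the same atomic formulas of that vocabulary. Equalities and formulas with constants are included.

\begin{definition}
\label{def:witness}
An \emph{alternating witness} consists of a model $\B$ of $T$, a lifting predicate $P$, and tuples $\vec a_1,\dots,\vec a_{2k}$ of its arity, such that every element is denoted by a constant or occurs in one of the tuples, and
\begin{enumerate}
\item $P(\vec a_i)$ holds iff $i$ is odd;
\item $\vec a_1,\dots,\vec a_{2k}$ is indiscernible for $\sigma$;
\item the sequence of \emph{blocks} $\vec a_1\vec a_2,\ \dots,\ \vec a_{2k-1}\vec a_{2k}$ is indiscernible for $\sigma\cup\vec P$.
\end{enumerate}
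\end{definition}

\begin{lemma}
\label{lem:witness}
A UTC-BAT has infinite dimension iff it has an alternating witness. In that case there is a lifting predicate $P$ such that, in time polynomial in $m$, one can construct a state $\A_m$ with $O(m)$ elements together with $m$ atoms of $P$ that are shattered by its predecessors.
\end{lemma}

\begin{proof}
Suppose the dimension is infinite. By the pigeonhole principle, arbitrarily large sets of atoms of one predicate $P$ are shattered. By Ramsey's theorem, there are arbitrarily long sequences of tuples that are indiscernible for $\sigma$ and whose $P$-atoms are shattered. Take a sufficiently long one, choose a predecessor that makes these atoms alternately true and false, and group the tuples into consecutive pairs. By Ramsey's theorem again, some $k$ of the pairs form a sequence that is indiscernible for $\sigma\cup\vec P$. The substructure on their elements and the constants is an alternating witness.

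Conversely, given a witness $\B$, we stretch it to $m$ blocks. Take as formal elements the constant symbols and the entries of $m$ disjoint blocks of new symbols. An atomic formula on formal elements involves blocks $i_1<\dots<i_\ell$ for some $\ell\leq k$. Declare it true iff it holds in $\B$ when these blocks are replaced by the blocks $1,\dots,\ell$ of $\B$. This applies to equalities too. By Item~3, any other increasing choice of blocks of $\B$ gives the same truth value.

Hence any $k$ formal elements, together with the constants, satisfy the same atomic formulas as some $k$ elements of $\B$. The conjuncts of $T$ and the axioms of equality, with one argument substituted at a time, are universal sentences with at most $k$ variables. So they all hold, and the quotient by the declared equality is a model $\B_m$ of $T$. Its $2m$ tuples $\vec a_1,\dots,\vec a_{2m}$ satisfy Item~1. They are also indiscernible for $\sigma$, because any $k$ of them lie in at most $k$ blocks.

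Let $\A_m$ be the $\sigma$-reduct of the substructure of $\B_m$ on the constants and $\vec a_1,\dots,\vec a_m$. For the fixed witness, it is constructible in polynomial time. Given $g\in\{0,1\}^m$, pick from the $i$-th block the tuple $\vec b_i$ at which $P$ has value $g_i$. The substructure on the constants and $\vec b_1,\dots,\vec b_m$ satisfies $T$. By indiscernibility, $\vec b_i\mapsto\vec a_i$ induces an isomorphism from its $\sigma$-reduct to $\A_m$. So $\A_m$ has a predecessor that gives each $P(\vec a_i)$ the value $g_i$. These $m$ atoms are thus shattered, and the dimension is infinite.
\end{proof}

\begin{theorem}
\label{thm:dichotomy}
If $\D$ is a UTC-BAT wrt $\alpha$, the following are equivalent.
\begin{enumerate}
\item $\D$ has finite dimension wrt $\alpha$.
\item The number of predecessors of a state with $n$ elements is bounded by a polynomial in $n$.
\item Finitely many definition schemes define, with parameters, all predecessors of all finite states.
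\item Every extension $\D+\psi$ has an FO progression over finite domains of size $O(|\psi|)$.
\item Every extension $\D+\psi$ with $\psi$ in UTC has an FO progression over finite domains.
\end{enumerate}
If they fail, then for every $m$ some state with $O(m)$ elements has at least $2^m$ predecessors. Moreover, for some $\psi$ in UTC it is then NP-complete to decide whether a finite structure satisfies the progression of $\D+\psi$.
\end{theorem}

\begin{proof}
Thm.~\ref{thm:define} gives $1\Rightarrow3$, and counting parameter tuples gives $3\Rightarrow2$. Thm.~\ref{thm:prog} gives $1\Rightarrow4$, and $4\Rightarrow5$ is immediate. It remains to show that if Item~1 fails, then Items~2 and~5 fail and the final claims hold.

Take $\A_m$ and the shattered atoms $P(\vec a_1),\dots,P(\vec a_m)$ from Lemma~\ref{lem:witness}. As $\A_m$ has $O(m)$ elements and at least $2^m$ predecessors, Item~2 fails. Let $F$ be the fluent lifted by $P$. Using eight new rigid predicates $R_s$, let $\psi$ be the conjunction of the axioms
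\[ R_s(\vec x_1,\vec x_2,\vec x_3)\limp F(\vec x_1,S_0)^{s_1}\lor F(\vec x_2,S_0)^{s_2}\lor F(\vec x_3,S_0)^{s_3}\qquad(s\in\{0,1\}^3). \]
Given a 3-CNF formula over $v_1,\dots,v_m$, expand $\A_m$ by putting $(\vec a_i,\vec a_j,\vec a_l)$ into $R_s$ for each of its clauses $v_i^{s_1}\lor v_j^{s_2}\lor v_l^{s_3}$. Since the atoms are shattered, the result satisfies $\exists\vec P.\,T\land\psi$ iff the formula is satisfiable. This proves NP-hardness, and membership in NP follows by guessing $\vec P$.

Suppose $\D+\psi$ had an FO progression over finite domains. Expanding its quantifiers over $\A_m$ gives circuits of constant depth and polynomial size that decide satisfiability, with one input bit for the presence of each clause. For bits $b_1,\dots,b_m$ with $m\geq3$, consider the equations $v_{i+1}=v_i\oplus b_i$, where $v_{m+1}=v_1$. Write them as clauses, repeating a literal to obtain length three. The presence of each clause is a constant, some $b_i$, or its negation, and the equations are solvable iff $\sum_ib_i$ is even. We would thus obtain constant-depth, polynomial-size circuits for parity, which do not exist \citep{FSS}. So Item~5 fails.
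\end{proof}

\begin{theorem}
\label{thm:decide}
Given a UTC-BAT wrt a ground action, deciding whether it satisfies the conditions of Thm.~\ref{thm:dichotomy} is coNEXPTIME-complete.
\end{theorem}

\begin{proof}
If there are $c$ constants, an alternating witness has at most $2k^2+c$ elements. Its relations can be guessed, and Def.~\ref{def:witness} can be checked, in time exponential in the length of the input. By Lemma~\ref{lem:witness}, infinite dimension is therefore in NEXPTIME.

For hardness, we use that satisfiability of relational $\exists^*\forall^*$ sentences without equality is NEXPTIME-complete \citep{Lewis}. Given such a sentence, replace its existential variables by constants, regard its predicates as rigid, and take the result as $\D_{S_0}$. Add a unary fluent that $\alpha$ makes false everywhere. If the sentence is unsatisfiable, no state has a predecessor, and the dimension is finite. Otherwise it has arbitrarily large models, since elements can be duplicated in the absence of equality. In the corresponding states the old value of the fluent is arbitrary, so the dimension is infinite.
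\end{proof}

We remark that universality is needed in Thm.~\ref{thm:dichotomy}. In both of the following examples, the action makes a unary fluent $F$ false everywhere. First, let the KB say that a rigid relation is a linear order, and that $F$ holds at the least element, alternates between consecutive elements, and fails at the greatest. Each finite state has at most one predecessor, but the progression singles out the orders of even length, which is not FO. So Item~2 alone does not suffice in general. Second, the \FOtwo{} KB $\exists y\forall x.\,F(x,S_0)\equiv E(y,x)$ has infinite dimension, although it clearly satisfies Item~3, and hence Item~4 by the proof of Thm.~\ref{thm:prog}.

\section{Related Work and Discussion}
\label{sec:related}

We have given a sufficient condition for FO progression over finite domains, and shown that for UTC-BATs it is decidable and characterizes the theories all of whose extensions are progressable in this sense. Earlier positive results concern arbitrary domains and particular classes of theories. They include local-effect actions \citep{VLL,LiuLakemeyer}, normal and acyclic actions and their iterable variants \citep{LiuLakemeyer,LiuClassen24,LiuClassen25}, theories with bounded unknowns \citep{VassosPatrizi}, and bounded theories \citep{DLPV}. Our starting point was the analysis of size and decidability by \citet{ClassenLiu}. Normal and acyclic theories may have infinite dimension, so our results do not subsume theirs. For such theories in UTC, Thm.~\ref{thm:dichotomy} shows that some restriction on the KB is unavoidable. Thm.~\ref{thm:decide} is compatible with the undecidability result of \citet{Arenas}, which concerns a single theory over all domains.

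The equivalence of Items~2 and~3 in Thm.~\ref{thm:dichotomy} uses only that $T$ is in UTC, and so is a statement of finite model theory. Its classical counterpart is the theorem of \citet{Chang} and \citet{Makkai}, which derives definability with parameters from a bound on the number of expansions of \emph{infinite} structures. For unrestricted FO theories, even Beth's theorem fails on finite structures \citep{Gurevich}. The closest positive result that we know is due to \citet{NickelsenTantau}, who showed that reachability is FO definable in finite digraphs of bounded independence number. In our terms, the sets closed under the edges of such a graph have bounded dimension. The two-step argument in Lemma~\ref{lem:twostep} is modelled on the tournament case.

Thm.~\ref{thm:describe} is related to sample compression for VC classes \citep{MoranYehudayoff} and to uniform definability of types over finite sets \citep{ChernikovSimon,EshelKaplan}. From this line of work we take the use of the minimax theorem together with dual VC dimension. There, the decoder has access to the whole class, or may quantify over a structure whose elements name its members. Here only bounded local tests are available, and assignments that pass them may have no global extension. The array in Lemma~\ref{lem:rank} resembles the patterns defining dp-rank, and alternation along indiscernible sequences is a standard test for infinite VC dimension \citep{Simon}. The stretching in Lemma~\ref{lem:witness} goes back to \citet{Ramsey}.

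Several questions remain. The function $C(d)$ obtained from our proof grows very quickly, so the linear bound in Thm.~\ref{thm:prog} does not by itself give a practical method. Example~\ref{ex:alarm} shows that particular theories can have very short definitions, and better general bounds would be valuable. We also have no exact criterion for \FOtwo-BATs, where finite dimension is sufficient but not necessary. Finally, our dichotomy concerns all extensions of a theory at once. It does not determine which individual theories of infinite dimension have an FO progression over finite domains.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:sample}}

\begin{lemmarestated}[Restatement of Lemma~\ref{lem:sample}]
From $d$, a rational $\gamma\in(0,1)$, and $k\geq1$ one can compute $t$ and $k'$ with the following property. In any $(\varepsilon,k')$-robust tuple, any one distribution can be replaced by the empirical distribution of some $t$-tuple of points, so that the result is $(\varepsilon-\gamma,k)$-robust.
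\end{lemmarestated}

\begin{proof}
Let $e=k2^{d+1}$ and $t=\lceil2e/\gamma\rceil$. Choose $N>t$ such that
\begin{equation}
\label{eq:N}
(N+1)^e\,(t/N)^{e+1}\leq\gamma/2,
\end{equation}
and let $k'=N+N^tk(t+1)$. Let $(\lambda_1,\dots,\lambda_j)$ be $(\varepsilon,k')$-robust. By symmetry we may assume that $\lambda_j$ is to be replaced. Throughout, $\vec y$ is drawn from $\lambda_1\times\dots\times\lambda_{j-1}$.

Suppose no $t$-tuple works. Then for each $\vec s\in X^t$ we can fix a set $Z(\vec s)$ of at most $k$ points with
\begin{equation}
\label{eq:bad}
\Pr_{\vec y,\;i\in[t]}\bigl[\cond{\vec y,s_i}{Z(\vec s)}\text{ is $k$-consistent}\bigr]<\varepsilon-\gamma.
\end{equation}
Given points $x_1,\dots,x_N$ and a $t$-element set $J\subseteq[N]$, write $Z_J$ for $Z(\vec s)$, where $\vec s$ lists the $x_i$ with $i\in J$ in order of their indices. Define
\[ Z^i=\bigcup_{J\not\ni i}Z_J,\qquad I=\{i\in[N] : \cond{\vec y,x_i}{Z^i}\text{ is $k'$-consistent}\}. \]
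The set $Z^i$ has at most $k'$ points and does not depend on $x_i$. So if the $x_i$ are drawn from $\lambda_j$, independently of each other and of $\vec y$, robustness gives $\E\,|I|/N\geq\varepsilon$. We obtain a contradiction by showing that $\E_{\vec y}\,|I|/N<\varepsilon$ for every fixed choice of $x_1,\dots,x_N$.

\smallskip
\emph{Step 1: a common set of points.}
Fix $\vec y$ as well. Let $Y$ consist of the points $x_1,\dots,x_N$, the points of all the sets $Z_J$, and the following further points. For each $J$ and $i\in J$ such that $\cond{\vec y,x_i}{Z_J}$ is not $k$-consistent, include one set of at most $k$ points that refutes it. Then $|Y|\leq k'$. Let $W$ be $Y$ together with the entries of $\vec y$. For each $i\in I$, we can choose $h_i\in\Loc(W)$ satisfying $\cond{\vec y,x_i}{Z^i}$. Put
\[ D(z)=\{i\in I : h_i(z)\neq f(z)\}\quad(z\in W),\qquad D_J=\bigcup_{z\in Z_J}D(z). \]
If $i\notin J$, then $Z_J\subseteq Z^i$. Hence $D_J\subseteq J$. If $i\in(J\cap I)\setminus D_J$, then $h_i$ satisfies $\cond{\vec y,x_i}{Z_J}$. This condition is then $k$-consistent, since otherwise $W$ would contain a set refuting it. Therefore
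\begin{equation}
\label{eq:split}
|J\cap I|\leq|D_J|+\bigl|\{i\in J : \cond{\vec y,x_i}{Z_J}\text{ is $k$-consistent}\}\bigr|.
\end{equation}

\emph{Step 2: there are few sets $D_J$.}
We use the duality argument of \citet{Assouad}. Suppose the sets $D(z)$ shatter $2^{d+1}$ indices, and name these $i_B$ for $B\subseteq[d+1]$. For each $l\in[d+1]$ there is then a point $z_l$ such that $i_B\in D(z_l)$ iff $l\in B$. The $h_{i_B}$ shatter the $d+1$ distinct points $z_l$, which contradicts the bound on the dimension. By the Sauer--Shelah lemma, the sets $D(z)$ together with the empty set thus number at most $(N+1)^{2^{d+1}}$. Each $D_J$ is a union of $k$ of them, so there are at most $(N+1)^e$ distinct sets $D_J$.

\smallskip
\emph{Step 3: most sets $D_J$ are small.}
Choose $J$ uniformly among the $t$-element subsets of $[N]$. A fixed set of more than $e$ indices is contained in $J$ with probability at most $(t/N)^{e+1}$. Since $D_J\subseteq J$, Step~2 and \eqref{eq:N} give $\Pr_J[|D_J|>e]\leq\gamma/2$. Hence $\E_J|D_J|\leq e+t\gamma/2\leq\gamma t$. Taking expectations in \eqref{eq:split} and dividing by $t$, we get
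\[ \frac{|I|}{N}\leq\gamma+\Pr_{J,\;i\in J}\bigl[\cond{\vec y,x_i}{Z_J}\text{ is $k$-consistent}\bigr]. \]
This holds for every $\vec y$. Averaging over $\vec y$ and applying \eqref{eq:bad} to each $J$ yields $\E_{\vec y}\,|I|/N<\gamma+(\varepsilon-\gamma)=\varepsilon$, as required.
\end{proof}

\end{document}
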